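# HOW MUCH DOES RANDOMIZATION HELP WHEN QUERIES RETURN INTERVALS? MINIMUM SPANNING TREES WITH BOUNDED REFINEMENT DEPTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uncertain edge weights of a graph lie in open intervals, and a minimum spanning tree (MST) has to be certified by queries of small total cost. Megow, Meißner, and Skutella showed that randomization lowers the competitive ratio from 2 to at most $1+1/\sqrt2$ if a query returns the exact weight, and that it gains nothing if a query may return a subinterval. We ask what happens in between, when a known number $k$ of queries suffices to reveal a weight. If this bound holds for the MST edges, while the other edges may need any finite number of queries, then the optimal randomized ratio for arbitrary query costs is exactly $1+\sqrt{k/(k+1)}$. If it holds for all edges, the optimal ratio is $2-\Theta(1/k)$. It is then exactly $2-1/(k+1)$ on cactus graphs, and also on arbitrary graphs when the tree to be certified is given. The results for arbitrary graphs extend to matroids.

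**Key words.** Explorable Uncertainty, Competitive Analysis, Minimum Spanning Tree, Randomized Algorithms, Uniform Spacings

**AMS subject classifications.** 68W20, 68W27, 68R10

## 1. Introduction.

A measurement often narrows down a value without settling it. A distance may be read from a coarse map, then from a finer one, and finally be measured on site. Every stage has a price, and there are usually only a few stages.

We study this situation for the minimum spanning tree (MST) problem under uncertainty. Each edge weight lies in a known interval. An algorithm pays for queries until the answers prove that some spanning tree is minimum, and its cost is compared with that of the cheapest such proof.

Megow, Meißner, and Skutella [9] obtained two contrasting results. If one query reveals a weight, the best randomized competitive ratio lies between $3/2$ and $1+1/\sqrt2$, below the deterministic optimum 2. If queries return subintervals, no randomized algorithm beats 2. The second result uses edges that need arbitrarily many queries. It does not tell us whether randomization helps when two queries per edge suffice, or how the benefit decays with the number of stages. We answer both questions.

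**Related work.** Erlebach et al. [3] introduced the problem with exact queries and proved that the optimal deterministic ratio is 2. Gupta, Sabharwal, and Sen [5] extended the upper bound to queries that return open intervals or points, the OP-OP model. Halldórsson and de Lima [6] obtained ratio 2 for sorting with interval-returning queries, even when costs change from query to query. To our knowledge, no ratio below 2 was known for MST in the OP-OP model, even with at most two queries per edge.

For exact queries, the randomized algorithm of [9] adapts a water-filling scheme of Wang and Wong [10]. Mathwieser and Çela [8] attained the optimal ratio $3/2$ on cactus graphs. Ghasemi Nezhad [4] attained $3/2$ for unit costs and blocks of cycle rank at most two. He also obtained $1+\sqrt{h/(2(h+1))}$ for arbitrary costs and blocks of cycle rank at most $h$. The same expression occurs among our bounds, where the parameter counts refinements instead of cycles. Diwan et al. [2] studied the variant in which a minimum-weight basis is given and has to be certified online. Its optimal deterministic ratio is again 2.

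**Our contribution.** Let $\rho(k,k')$ be the optimal randomized ratio for arbitrary query costs when MST edges are known to need at most $k$ queries and the other edges at most $k'$. Put $\gamma_k=\sqrt{k/(k+1)}$ and $\gamma_\infty=1$. We prove

$$1+\gamma_k\gamma_{k'}\;\le\;\rho(k,k')\;\le\;1+\min\{\gamma_k,\gamma_{k'}\}.\tag{1}$$

The bounds coincide when one parameter is infinite, which gives our main result:

$$\rho(k,\infty)=\rho(\infty,k)=1+\sqrt{\frac{k}{k+1}}.$$

Thus randomization helps precisely when at least one of $k,k'$ is finite. The constants $3/2$, $1+1/\sqrt2$, and $2$ of [9] are the values of the lower bound at $(1,1)$, $(1,\infty)$, and $(\infty,\infty)$. In particular, $1+1/\sqrt2$ remains achievable when non-tree edges are refined arbitrarily slowly, and it is then optimal.

Section 3 proves the lower bound. Section 4 describes a sweep whose course depends only on the realization, and which can be followed whatever additional queries are made. Section 5 adds the random decisions. We place $k$ independent uniform points in an interval and use the $j$th gap as the water-filling threshold for the $j$th query of every edge.

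For finite $k$ and $k'$ we attain the lower bound $1+\gamma_k\gamma_{k'}$ on cactus graphs (Section 6) and, when the tree is given, on all graphs (Section 7). For exact queries, the latter result shows that the optimal randomized ratio for certifying a given MST is $3/2$. Section 8 treats matroids and completes the proof of (1) by duality.

We do not determine $\rho(k,k)$ exactly. Our bounds fix the gain $2-\rho(k,k)$ within a factor of two. For $k=1$ they leave the known gap between $3/2$ and $1+1/\sqrt2$.

## 2. Problem Definition and Notation.

Let $G=(V,E)$ be a connected graph, possibly with parallel edges. A *realization* assigns to each edge $e$ a finite chain

$$A_e^0\supseteq A_e^1\supseteq\dots\supseteq A_e^{d_e}=\{w_e\},$$

where $A_e^j$ is a bounded open interval for $j<d_e$. We call $w_e$ the *weight* and $d_e$ the *depth* of $e$.

A *query* is a pair $x=(e,j)$ with $1\le j\le d_e$, and $j$ is its *layer*. It has a cost $c(x)>0$, can be performed after the preceding queries of $e$, and reveals $A_e^j$. Performing it again is free. An algorithm knows $G$, the sets $A_e^0$, and at any time the cost of the next query of each edge. The realization and the costs are fixed before the algorithm makes its random choices.

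A *query set* $Q$ consists of the first $q_e$ queries of each edge $e$. It *certifies* a spanning tree $T$ if $T$ is an MST for every choice of weights from the sets $A_e^{q_e}$. It is *feasible* if it certifies some tree. An algorithm must perform a feasible query set. It is *$\rho$-competitive* if its expected cost is at most $\rho\,c(Q)$ for every feasible $Q$.

For $k,k'\in\{1,2,\dots,\infty\}$, a realization has *type $(k,k')$* if every edge that lies in some MST has depth at most $k$, and every edge that is missing from some MST has depth at most $k'$. We write $\rho(k,k')$ for the infimum of the ratios achievable on realizations of this type by randomized algorithms that know $k$ and $k'$.

If an edge $f\notin F$ closes a cycle with a forest $F$, then $P_F(f)$ denotes the other edges of that cycle. An edge set *spans* $f$ if it connects the ends of $f$.

To handle ties, we shift interval endpoints as in [9]. Let $\varepsilon>0$ be less than a third of every positive difference between two endpoints or weights in the realization. If $A_e^j=(L,U)$, put $\ell_e^j=L+\varepsilon$ and $u_e^j=U-\varepsilon$. For $j=d_e$, put $\ell_e^j=u_e^j=w_e$. Our algorithms only compare these *limits*, so they need not know $\varepsilon$. The definitions and the cycle criterion for MSTs give the following.

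**OBSERVATION 1.**

*(i) Both $\ell_e^j$ and $u_e^j$ lie in $A_e^j$, and $\ell_e^j\le w_e\le u_e^j$. As $j$ grows, $\ell_e^j$ does not decrease and $u_e^j$ does not increase.*

*(ii) If $j<d_e$, then neither $\ell_e^j$ nor $u_e^j$ is the weight of any edge.*

*(iii) $Q$ certifies $T$ if and only if $u_e^{q_e}\le \ell_f^{q_f}$ for all $f\notin T$ and $e\in P_T(f)$.*

## 3. Lower Bound and Intuition.

We use the two-edge construction of [9, Section 9], with unequal costs and a sharper count.

**THEOREM 2.** *No randomized algorithm has competitive ratio below $1+\gamma_k\gamma_{k'}$ on realizations of type $(k,k')$ with arbitrary costs. This holds for two parallel edges, even if the MST is given. For $k=k'$ it holds with unit costs.*

*Proof.* We may assume that $k$ and $k'$ are finite, since the other cases follow by taking limits. Take parallel edges $e,f$ with $A_e^0=(0,5)$ and $A_f^0=(2,7)$. Every query of $e$ costs $a=\sqrt{k'(k'+1)}$, and every query of $f$ costs $a'=\sqrt{k(k+1)}$. Only the last query of an edge changes its interval. Consider the following realizations.

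- In $R_j$, for $1\le j\le k$, edge $e$ has depth $j$ and weight 1, while $f$ has depth $k'$ and weight 4.
- In $R'_i$, for $1\le i\le k'$, edge $f$ has depth $i$ and weight 6, while $e$ has depth $k$ and weight 3.

The MST is always $\{e\}$. In $R_j$ the $j$ queries of $e$ are necessary and sufficient. In $R'_i$ the same holds for the $i$ queries of $f$.

Fix the random choices of an algorithm. Answer its queries with unchanged intervals until it asks $(e,k)$ or $(f,k')$; it cannot stop earlier. Appending the remaining queries of the other edge gives an order of all $k+k'$ queries. Let $s_j$ be the number of queries of $f$ before $(e,j)$, and let $t_i$ be the number of queries of $e$ before $(f,i)$. Each pair of a query of $e$ and a query of $f$ is counted once, so

$$\sum_{j=1}^k s_j+\sum_{i=1}^{k'}t_i=kk'.$$

In $R_j$ the algorithm follows this order until it asks $(e,j)$ or $(f,k')$. It therefore pays at least $ja+s_ja'$. Likewise, it pays at least $ia'+t_ia$ in $R'_i$. If it is $(1+\alpha)$-competitive, then $\mathbb E[s_j]\le\alpha ja/a'$ and $\mathbb E[t_i]\le\alpha ia'/a$. Hence

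$$kk'\le\alpha\left(\frac{k(k+1)}2\cdot\frac a{a'}+\frac{k'(k'+1)}2\cdot\frac{a'}a\right)=\alpha aa',$$

that is, $\alpha\ge\gamma_k\gamma_{k'}$. For $k=k'$ all costs are equal. ∎

The proof suggests an algorithm. For large $k'$, regard the amount spent on $f$ as time. To meet the bound, the expected time of the $j$th query of $e$ should be proportional to $j$. The expected number of queries of $e$ up to time $s$ should be proportional to $s$, until all have been made. The order statistics of $k$ independent uniform points have both properties. We now carry this rule over to overlapping cycles, in which edges are settled after different numbers of queries and the candidate tree changes.

## 4. An Algorithm Framework.

Algorithm SWEEP is a version of Kruskal's algorithm in which an edge can be considered repeatedly. Each edge has a *label* $p_e$ and is considered when the sweep reaches $\ell_e^{p_e}$. The algorithm maintains a forest $F$. An iteration of its outer loop is a *round*, and all ties are broken by a fixed order of $E$.

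In some rounds, an edge $f$ with $\theta=\ell_f^{p_f}$ and path $P=P_F(f)$ issues a *request* $(v,X)$, where

$$v=(f,p_f+1),\qquad X=\{(e,j): e\in P,\ p_e<j\le d_e,\ u_e^{j-1}>\theta\}.\tag{2}$$

We call $v$ the *head* of the request. The set $X$ need not be known to the algorithm. Requests have no effect in this section; they mark where Section 5 will make a random decision.

**Algorithm 1** SWEEP

```
Input:  A graph with initial uncertainty intervals.
Output: A minimum spanning tree.
 1: Set F := ∅ and p_e := 0 for all e. All edges are waiting.
 2: while some edge is waiting do
 3:    Take the waiting edge f with smallest θ := ℓ_f^{p_f}; f stops waiting.
 4:    if F + f is a forest then add f to F and end the round.
 5:    Set P := P_F(f) and r_e := p_e for all e in P.
 6:    while some e in P has u_e^{r_e} > u_f^{p_f} do
 7:       Choose h in P with largest u_h^{r_h}.
          Set r_h := r_h + 1 and perform (h, r_h).
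 8:       if ℓ_h^{r_h} > θ then
             set F := F − h + f and p_h := r_h, let h wait, end the round.
 9:    if p_f = d_f then discard f and end the round.
10:    Issue the request (v, X) defined in (2).
11:    Perform v, set p_f := p_f + 1, and let f wait.
12: return F.
```

The counters $r_e$ are reset in every round, and the sweep deliberately ignores any finer information obtained earlier. This will keep its course independent of the random choices.

**OBSERVATION 3.** *SWEEP is well defined and has the following properties.*

*(i) The value $\theta$ never decreases. After Line 3, every $e\in F$ has $\ell_e^{p_e}\le\theta$, while $f$ and all waiting edges have weight at least $\theta$.*

*(ii) An edge $e\in F$ with $w_e\le\theta$ stays in $F$ and keeps its label.*

*(iii) If $g$ is discarded with path $P$, then $w_e\le u_e^{r_e}\le w_g=\theta$ for all $e\in P$. In particular, $P$ stays in $F$.*

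*(iv) Different requests have different heads. The algorithm terminates and returns an MST.*

*Proof.* An edge enters $F$ only with lower limit $\theta$, and it resumes waiting only with lower limit at least $\theta$. This gives (i). By (i) and the test in Line 8, the edge chosen in Line 7 has $\ell_h^{r_h}\le\theta<u_h^{r_h}$, so its next query exists. An edge removed in Line 8 has weight above $\theta$, which gives (ii). Part (iii) follows from the exit condition of the inner loop.

Labels never decrease, and every request raises the label of its edge, so heads are distinct. Each round raises a label or reduces the number of waiting edges, and no round increases that number. Hence the algorithm terminates, and the final forest is an MST by (iii). ∎

The next two lemmas are the counterparts of the witness lemmas in [3, 9].

**LEMMA 4.** *Every query performed in Line 7 belongs to every feasible query set.*

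*Proof.* Let the query be $(h,j+1)$. Suppose that $Q$ certifies $T$ and $q_h\le j$. Then $T$ remains an MST if the weight of $h$ alone is changed to $u_h^j$ or to $\ell_h^j$.

By the choice of $h$ and Observation 1(ii), all other edges of the cycle $P+f$ have weight below $u_h^j$. The first change thus shows that $h\notin T$.

The second change shows that every $g\in P_T(h)$ has $w_g\le\ell_h^j$. By Observation 1(ii), even $w_g<\ell_h^j\le\theta$. So $g$ lies in $F-h$ or has been discarded. In the latter case, Observation 3(iii) shows that $g$ is spanned by edges of $F$ of weight at most $w_g<w_h$, and hence by $F-h$. Therefore $F-h$ spans $h$, which is impossible in a forest. ∎

**LEMMA 5.** *Let $Q$ be feasible, and let $(v,X)$ be a request with $v\notin Q$. Then $X\subseteq Q$, and $w_e\le\theta$ for all $e\in P$. Moreover, no query in $X$ is the head of any request.*

*Proof.* Let $Q$ certify $T$. We have $q_f\le p_f<d_f$. Since the inner loop has ended, Observation 1(ii) gives $w_e<u_f^{p_f}$ for all $e\in P$. Changing the weight of $f$ to $u_f^{p_f}$ shows that $f\notin T$. Define

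$$F'=\{e\in F: u_e^{\max\{p_e,q_e\}}\le\theta\}.$$

We claim that $F'$ spans every $g\in P_T(f)$. Observation 1 gives $u_g^{q_g}\le\ell_f^{q_f}\le\theta$ and $w_g<\theta$. So $g$ lies in $F$ or has been discarded. If $g\in F$, then $g\in F'$. Otherwise, let $e$ be an edge of the path with which $g$ was discarded. Then $e$ is still in $F$ with the same label, and its counter in that round satisfied $u_e^{r_e}\le w_g<\theta$. Lemma 4 gives $r_e\le\max\{p_e,q_e\}$. Thus $e\in F'$, and the claim follows.

Consequently $F'$ spans $f$, and so $P\subseteq F'$. This gives $w_e\le\theta$ for $e\in P$. For $(e,j)\in X$, the inequality $u_e^{j-1}>\theta$ forces $j\le\max\{p_e,q_e\}$. Since $j>p_e$, we get $(e,j)\in Q$.

Finally, an edge $e\in P$ stays in $F$ and issues no later request. The heads of its earlier requests have layer at most $p_e$, so they are not in $X$. ∎

For a feasible $Q$, let $H$ be the set of heads that lie in $Q$. Let $N$ be the union of the sets $X$ over all requests whose head does not lie in $Q$. By Lemma 5, $H$ and $N$ are disjoint subsets of $Q$, so

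$$c(H)+c(N)\le c(Q).\tag{3}$$

## 5. Randomized Algorithm.

Fix a finite $k$ and a number $D>0$. Draw $\xi_1,\dots,\xi_k$ independently and uniformly from $(0,D)$, and sort them as $\tau_1<\dots<\tau_k$. With $\tau_0=0$, the gaps $\pi_j=\tau_j-\tau_{j-1}$ form a vector $\pi=(\pi_1,\dots,\pi_k)$ of *$(k,D)$-spacings*. It is a standard fact that

$$\mathbb E[\pi_j]=\frac D{k+1}.\tag{4}$$

Let $\tilde\pi$ be the vector obtained in the same way after replacing $\xi_k$ by $D$. The next lemma uses the point-removal argument behind Mecke's formula for point processes; see [7].

**LEMMA 6.** *Let $y\ge0$ be a measurable function of $\pi_1,\dots,\pi_j$ that is nondecreasing in $\pi_j$. Then*

$$\Pr[\,y(\pi)\ge\pi_j\,]\le\frac kD\,\mathbb E[\,y(\tilde\pi)\,].$$

*Proof.* By symmetry, the left side is $k$ times the probability that $y(\pi)\ge\pi_j$ and $\xi_k=\tau_j$. Condition on $\xi_1,\dots,\xi_{k-1}$, which determine $\tilde\pi$. The event $\xi_k=\tau_j$ means that $\xi_k=\tilde\pi_1+\dots+\tilde\pi_{j-1}+s$ for some $s\in(0,\tilde\pi_j)$. In that case $\pi_i=\tilde\pi_i$ for $i<j$, and $\pi_j=s$. If also $y(\pi)\ge\pi_j$, then

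$$s\le y(\tilde\pi_1,\dots,\tilde\pi_{j-1},s)\le y(\tilde\pi).$$

The conditional probability is therefore at most $y(\tilde\pi)/D$. ∎

Algorithm SPACINGS draws $\pi$ once. A query $x$ of layer $j\le k$ has a *threshold* $\pi(x)=\pi_j$ and a *level* $y_x$, initially 0. It holds $c(x)y_x$ units of water and is *full* when $y_x=\pi(x)$. A request with head $v$ has a *budget* $b(v)$, which it pours into $X$ one layer after another. Within a layer we use the water-filling rule of [9, 10]. In this section $b(v)=c(v)$.

**Algorithm 2** CORE OF SPACINGS

```
Input:  A request (v, X), its budget b(v), the thresholds, and the levels.
Output: "exhausted" or "saturated".
1: Set B := b(v).
2: for j = 1 to k do
3:    Let X_j be the set of queries of layer j in X.
4:    Find the largest t ≤ π_j with Σ_{x in X_j} c(x)·max{0, t − y_x} ≤ B.
5:    Subtract this sum from B. Set y_x := max{y_x, t} for all x in X_j.
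6:    if t < π_j then return "exhausted".
7:    Perform all queries in X_j.
8: return "saturated".
```

SPACINGS is SWEEP with one change. It passes each request to the core. If the request is saturated and the answers obtained so far give every $e\in P$ an upper limit of at most $\theta$, then $f$ is *dropped*: Line 11 is skipped, and $f$ never waits again. Note that an exhausted request has poured its whole budget.

**LEMMA 7.** *For all positive thresholds and nonnegative budgets, SPACINGS can be executed online and certifies the tree it returns. Its rounds are those of SWEEP, except that the later rounds of dropped edges are missing. Passing the requests of the missing rounds to the core would change no level.*

*Proof.* All queries $(e,j)$ with $j\le p_e$ have been performed. If $(e,j)\in X$ and $j-1>p_e$, then $(e,j-1)\in X$. So when the core reaches layer $j$, the predecessors of all queries in $X_j$ have been performed. The algorithm can therefore determine $X_j$ and its costs.

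Suppose that $f$ is dropped. All edges of $P$ have weight at most $\theta$, so they stay in $F$ with their labels. In each later round of SWEEP that takes $f$, the path is again $P$ and the test in Line 8 fails. Such a round changes neither $F$ nor the label of another edge. Its request, if any, concerns a subset of $X$, in which all queries of layers at most $k$ are already full. Omitting the round thus affects neither the levels nor the rounds of other edges.

At the end, every edge outside $F$ has been discarded or dropped. In both cases its path is still in $F$, and the performed queries satisfy Observation 1(iii). ∎

We may therefore compute the levels by passing *all* requests of SWEEP to the core. This sequence does not depend on the random choices.

Fix a feasible $Q$. By Lemma 4, a performed query outside $Q$ is either full or a head performed in Line 11. We bound the two kinds separately.

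**LEMMA 8.** *For any fixed budgets, the expected cost of the full queries outside $Q$ is at most $\frac kD\sum_{v\in H}b(v)$.*

*Proof.* Fix a layer $j$. The budget with which each request reaches this layer, taken as zero if it stops earlier, depends only on $\pi_1,\dots,\pi_{j-1}$. Let $Y_x$ be the levels obtained by pouring these amounts into layer $j$ without the restriction $t\le\pi_j$.

We claim that $y_x=\min\{Y_x,\pi_j\}$ after every request. If this holds before a request, then $\max\{0,t-y_x\}=\max\{0,t-Y_x\}$ for all $t\le\pi_j$. So Line 4 chooses the minimum of $\pi_j$ and the unrestricted value, and the claim is preserved.

The final level $y_x$ thus satisfies the hypothesis of Lemma 6. Summing over the queries of layers at most $k$ gives

$$\sum_{x\notin Q}c(x)\Pr[x\text{ is full}]\le\frac kD\,\mathbb E\Big[\sum_{x\notin Q}c(x)\,y_x(\tilde\pi)\Big].$$

By Lemma 5, a query outside $Q$ receives water only from requests with head in $H$. Hence the sum inside the expectation is at most $\sum_{v\in H}b(v)$ for every threshold vector. ∎

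**LEMMA 9.** *Suppose that $q_e\le k$ for every edge $e$ that lies in some MST. Then all queries in $N$ have layer at most $k$, and a head outside $Q$ is performed in Line 11 only if its request is exhausted. For $b(v)=c(v)$, these heads have expected total cost at most $\frac D{k+1}c(N)$.*

*Proof.* Let $(v,X)$ be a request with $v\notin Q$. By Lemma 5 and Observation 3, the edges of $P$ have weight at most $\theta$ and lie in the returned MST. Since $X\subseteq Q$, all queries in $X$ have layer at most $k$. If the request is saturated, all of $X$ has therefore been performed. By (2), each $e\in P$ then has a known upper limit of at most $\theta$, and $f$ is dropped.

For $b(v)=c(v)$, each head in question has poured $c(v)$ units into $N$. The set $N$ holds at most $\sum_{x\in N}c(x)\pi(x)$ units. The bound follows from (4). ∎

**THEOREM 10.** *Let $k$ be finite and $D=\sqrt{k(k+1)}$. On every realization, SPACINGS certifies an MST. Its expected cost is at most $(1+\gamma_k)\,c(Q)$ for every feasible $Q$ with $q_e\le k$ on all edges that lie in some MST. In particular, $\rho(k,\infty)=1+\gamma_k$.*

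*Proof.* We have $k/D=D/(k+1)=\gamma_k$. By Lemmas 7–9 and (3), the expected cost is at most

$$c(Q)+\frac kD\,c(H)+\frac D{k+1}\,c(N)\le(1+\gamma_k)\,c(Q).$$

For type $(k,\infty)$, every feasible set satisfies the hypothesis. Theorem 2 gives the matching lower bound. ∎

The number of arithmetic operations is polynomial in $|E|$, $k$, and the number of performed queries.

We may also fill all layers and set every threshold to 1. Then a full query $x$ holds exactly $c(x)$ units, so the two kinds of extra queries cost at most $c(H)$ and $c(N)$. This recovers the deterministic ratio 2 of [5] in our cost model. With Theorem 2 it gives $\rho(\infty,\infty)=2$.

## 6. Cactus Graphs.

In a *cactus*, every edge lies on at most one cycle. Here we can also exploit the bound $k'$, by randomizing the budgets. In this section and the next, $k$ and $k'$ are finite and

$$D=\sqrt{\frac{k(k+1)}{k'(k'+1)}},\qquad\text{so that}\qquad\frac{k}{D(k'+1)}=\frac{k'D}{k+1}=\gamma_k\gamma_{k'}.\tag{5}$$

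**THEOREM 11.** *For finite $k,k'$, the optimal randomized ratio on cactus graphs with realizations of type $(k,k')$ and arbitrary costs is $1+\gamma_k\gamma_{k'}$.*

*Proof.* The lower bound is Theorem 2. For the upper bound, draw $(k,D)$-spacings $\pi$ and, independently for every edge $f$, $(k',1)$-spacings $\varphi^f$. Run SPACINGS with $b(f,i)=\varphi^f_i\,c(f,i)$ for $i\le k'$, and with budget zero otherwise.

Fix a feasible $Q$. Conditioning on the budgets in Lemma 8 and applying (4), we find that the full queries outside $Q$ have expected cost at most $\frac{k}{D(k'+1)}c(H)$.

Now let $f$ be an edge with a head outside $Q$. Let $N_f$ be the union of the sets $X$ of its requests with head outside $Q$. By Lemma 5, $f$ is the unique heaviest edge of its cycle, so $d_f\le k'$. Different such edges lie on different cycles, which are edge-disjoint. Hence the sets $N_f$ are disjoint, and their union is $N$.

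Condition on $\pi$ and on all $\varphi^g$ with $g\ne f$. For a head $v=(f,i)\notin Q$, let $c(v)z_v$ be the amount that its request pours. Let $c(v)Z_v$ be the free capacity of its set $X$ just before the request. Then $z_v=\min\{\varphi_i^f,Z_v\}$, and $Z_v$ depends only on $\varphi^f_1,\dots,\varphi^f_{i-1}$. An exhausted request has $z_v=\varphi_i^f$. Applying Lemma 6 and summing over these heads gives

$$\sum_v c(v)\Pr[\text{the request of }v\text{ is exhausted}]\le k'\,\mathbb E\Big[\sum_v c(v)\,z_v(\tilde\varphi^f)\Big]\le k'\sum_{x\in N_f}c(x)\pi(x).$$

Take expectations and sum over $f$. By Lemma 9, the heads outside $Q$ that are performed in Line 11 have expected cost at most $\frac{k'D}{k+1}c(N)$. Now (3) and (5) finish the proof. ∎

## 7. Certifying a Given Tree.

We return to arbitrary graphs and suppose, as in [2], that the algorithm is given a tree $T$ that is promised to be an MST. It must still perform a feasible query set.

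Call the queries of edges in $T$ *tree queries* and the others *non-tree queries*. For $f\notin T$ and $e\in P_T(f)$, the queries $(e,j)$ and $(f,i)$ form a *conflict* if $u_e^{j-1}>\ell_f^{i-1}$.

**LEMMA 12.** *Every feasible query set certifies $T$ and contains a query of every conflict. Once a query of every conflict has been performed, $T$ can be certified online by further queries that belong to every feasible set.*

*Proof.* Let $Q$ certify $T'$. The trees $T$ and $T'$ have equal weight. If an edge $g\in T\triangle T'$ had $q_g<d_g$, a small change of its weight would make $T$ lighter than $T'$. So $Q$ reveals all weights in $T\triangle T'$, and it certifies $T$ as well. By Observation 1(iii), it meets every conflict.

Now suppose that the performed queries meet every conflict, but the current upper limit of some $e\in P_T(f)$ exceeds the current lower limit of $f$. The two weights are not both known, since $T$ is an MST. They are not both unknown, since the next queries of $e$ and $f$ would form a conflict. So exactly one is unknown. By Observation 1(iii), the next query of that edge lies in every feasible set. Perform it and repeat. ∎

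Algorithm CERTIFY draws $(k,D)$-spacings $\pi$ and independent $(k',1)$-spacings $\varphi$, with $D$ as in (5). Tree queries of layer $j$ have threshold $\pi_j$, and non-tree queries of layer $i$ have threshold $\varphi_i$. All levels start at zero, and a query is full when its level equals its threshold.

In *step $(i,j)$*, a *flow* assigns an amount $z_{xv}\ge0$ to each conflict between a tree query $x$ of layer $j$ and a non-tree query $v$ of layer $i$. The level of each query rises by its total incident flow divided by its cost, and it must not exceed the threshold. A maximum flow is *balanced* if it minimizes $\sum_x c(x)y_x^2$ among all maximum flows, where the sum runs over the new levels of all queries. This is a two-sided version of the balanced flows of Devanur et al. [1]. By strict convexity, the new levels are unique.

**Algorithm 3** CERTIFY

```
Input:  A graph with initial intervals, an MST T, and finite bounds k, k'.
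Output: A feasible query set.
1: Draw the thresholds π and φ.
2: for i = 1 to k' do
3:    for j = 1 to k do
4:       Raise the levels by a balanced maximum flow of step (i, j).
5:       Perform all full queries.
6: Complete the query set as in Lemma 12.
```

After each step, the following hold.

- **(B1)** Every conflict of the step contains a full query. Otherwise the flow could be increased.
- **(B2)** If $z_{xv}>0$ and $x^*v$ is another conflict of the step, then $y_{x^*}\ge y_x$. Otherwise moving a little flow from $xv$ to $x^*v$ would lower the objective. The same holds with the two sides interchanged.

The algorithm can be executed online. Only a conflict between two queries $(e,j)$ and $(f,i)$ that are not yet full can carry flow. If $j>1$, then $(e,j-1)$ also conflicts with $(f,i)$, so it is full by (B1) for step $(i,j-1)$. Likewise, $(f,i-1)$ is full if $i>1$. The conflict and its costs are therefore known, and both queries are available.

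**LEMMA 13.** *For fixed $\varphi$, the final level of a tree query of layer $j$ depends only on $\pi_1,\dots,\pi_j$ and is nondecreasing in $\pi_j$. For fixed $\pi$, the corresponding statement holds for non-tree queries and $\varphi$.*

*Proof.* Step $(i,j)$ is influenced only by steps $(i',j')$ with $i'\le i$ and $j'\le j$. This relation is symmetric in the two sides, so it suffices to treat tree queries. It shows that their levels in layer $j$ depend only on $\pi_1,\dots,\pi_j$. It also shows that the free capacities of the non-tree queries of layer $i$ at the start of step $(i,j)$ do not depend on $\pi_j$.

Compare two runs with $\pi_j=s$ and $\pi_j=s'>s$, and mark the quantities of the second run by primes. We show by induction on $i$ that $y_x\le y'_x$ after step $(i,j)$ for all tree queries $x$ of layer $j$.

Suppose that the set $S$ of these queries with $y'_x<y_x$ is nonempty after the step. By induction, $S$ receives more flow under $z$ than under $z'$. So some non-tree query $v$ sends more to $S$ under $z$ than under $z'$. Choose $x\in S$ with $z_{xv}>0$. Since $y'_x<s'$, property (B1) shows that $v$ is full in the second run. Thus $v$ sends at least as much in total under $z'$ as under $z$. Consequently $z'_{x^*v}>0$ for some $x^*\notin S$. Applying (B2) in both runs gives

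$$y'_{x^*}\le y'_x<y_x\le y_{x^*},$$

which contradicts $x^*\notin S$. ∎

**THEOREM 14.** *For finite $k,k'$, the optimal randomized ratio for certifying a given MST, on arbitrary graphs with realizations of type $(k,k')$ and arbitrary costs, is $1+\gamma_k\gamma_{k'}$.*

*Proof.* The lower bound is Theorem 2. For the upper bound, fix a feasible $Q$. Let $Q_1$ be its tree queries and $Q_2$ its non-tree queries. Every conflict belongs to some step. By (B1) and Lemma 12, CERTIFY is correct, and each query it performs outside $Q$ is full.

Tree queries outside $Q$ conflict only with queries in $Q_2$. For all thresholds we therefore have

$$\sum_{\text{tree queries }x\notin Q}c(x)\,y_x\le\sum_{(f,i)\in Q_2}c(f,i)\,\varphi_i.$$

Condition on $\varphi$ and apply Lemma 6, as Lemma 13 permits. Then average over $\varphi$ using (4). The full tree queries outside $Q$ have expected cost at most $\frac{k}{D(k'+1)}c(Q_2)$. In the same way, the full non-tree queries outside $Q$ have expected cost at most $\frac{k'D}{k+1}c(Q_1)$. The theorem follows from (5). ∎

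## 8. Matroids and Duality.

Sections 4, 5, and 7 use only the uniqueness of the cycle that an edge closes with a forest, exchanges along that cycle, the transitivity of spanning, and the cycle criteria for optimality. All of these hold for the independent sets and circuits of a matroid. Theorems 10 and 14 therefore hold, with the same proofs, for minimum-weight bases of arbitrary matroids.

As in [9, Section 8], pass to the dual matroid and negate all intervals and weights. A basis is minimum in the original instance exactly when its complement is minimum in the new one, for every choice of weights. So the two instances have the same feasible query sets, and type $(k,k')$ becomes type $(k',k)$.

**THEOREM 15.** *For graphs and for matroids with arbitrary query costs, and for all $k,k'\in\{1,2,\dots,\infty\}$,*

$$1+\gamma_k\gamma_{k'}\le\rho(k,k')\le1+\min\{\gamma_k,\gamma_{k'}\}.$$

*In particular, $\rho(k,\infty)=\rho(\infty,k)=1+\gamma_k$.*

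*Proof.* The lower bound is Theorem 2. If both parameters are infinite, use the deterministic algorithm at the end of Section 5. Otherwise apply Theorem 10 to the given instance if $k\le k'$, and to its dual if $k>k'$. ∎

**COROLLARY 16.** *Suppose that every weight is revealed by at most $k$ queries, where $k$ is finite and known. For unit costs as well as for arbitrary costs, the optimal randomized ratio is at least $2-\frac1{k+1}$ and less than $2-\frac1{2(k+1)}$. It equals $2-\frac1{k+1}$ on cactus graphs, and on all graphs and matroids when the basis to be certified is given.*

*Proof.* Combine Theorems 2, 11, 14, and 15 with $\gamma_k^2=1-\frac1{k+1}$ and $\gamma_k<1-\frac1{2(k+1)}$. ∎
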